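# Manipulation of Empirical Tests with an Imperfectly Known Coin

Claude

*Autonomous unpublished manuscript*

**Abstract**

An expert who knows nothing about the data can pass many tests by choosing his theory at random. This presumes that he knows the law of his own randomizing device. We ask what happens when he knows it only approximately.

We construct one prequential test that accepts the data-generating process with probability one and has the following property. For every Borel rule that turns infinitely many private rolls of a die into a theory, there is an arbitrarily small error in the conditional odds of the rolls under which the expert is almost surely rejected, on every path outside a first-category set. If the odds are known only to lie in a polytope, then either he can simulate a fair coin arbitrarily well or this test defeats him.

Rejection can still be delayed. Suppose that all faces have positive odds, that the permissible theories form a convex, compact set, and that the test rejects a true permissible theory with probability at most $\varepsilon$. Then the expert can survive any given number of periods with risk $O(\varepsilon^{1/r})$. We give a formula for $r$ in terms of the die and show that the exponent cannot be improved.

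## 1. Introduction

A test of a probabilistic theory should be passed by an expert who knows the process that generates the data. It should also pose some threat to an expert who knows nothing. These requirements are hard to reconcile, because an ignorant expert can randomize.

Suppose that an expert, Bob, hands a theory to a tester, Alice, who then observes a sequence of zeros and ones. Her test is *prequential* if it uses only the observed outcomes and the forecasts that the theory made along them. Foster and Vohra (1998) show that Bob can draw his theory so that he passes the calibration test whatever the data. Shmaya (2008) shows that he can do so, with high probability, for every Borel prequential test that is likely to accept the truth. Olszewski and Sandroni (2008a) drop the restriction to prequential tests and show that Bob can always put off rejection for any given number of periods. They also point out that his lottery over theories must be finely tuned, since nearby lotteries may fail badly.

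This observation raises a question. Bob is supposed to be wholly ignorant of the process that Alice observes. Yet he is supposed to know exactly the law of a second process, the one from which he draws his theory. What can he achieve if he knows only, say, that each toss of his coin lands heads with conditional probability between 0.499 and 0.501?

We give Bob every other advantage. He knows the test. He may toss the coin infinitely many times before he announces a theory, and may process the tosses by any Borel rule. Nobody else sees the tosses, and the data do not react to them.

Our main result is that Alice can then defeat him with a prequential test. The test is explicit and accepts the data-generating process with probability one. It does not depend on Bob's device or on the size of the error. For every rule that Bob may use, there is a law of the tosses, within the stated error, under which he is almost surely rejected on a topologically large set of paths. So the general manipulability of prequential tests does not survive an arbitrarily small doubt of this kind.

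We then examine what is left to Bob. Suppose that he rolls a die whose conditional odds are known to lie in a polytope. For some polytopes he can simulate a fair coin as accurately as he likes. For all the others our test defeats him.

The delay theorem of Olszewski and Sandroni is more robust. Suppose that all faces of the die have positive odds, that the permissible theories form a convex, compact set, and that the test rejects a true permissible theory with probability at most $\varepsilon$. Then Bob can survive $m$ periods with risk at most $C\varepsilon^{1/r}$, where $C$ and $r$ depend only on the die. The bound does not grow with $m$, and its order in $\varepsilon$ is exact. Hence the errors in Bob's device need not accumulate over any horizon that he fixes in advance, although they can be made to accumulate when Alice's data are unbounded.

Section 2 sets out the model. Section 3 presents the test. Section 4 studies the ways in which Bob can get around it, and section 5 concludes. The proofs are collected in section 6.

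## 2. Basic concepts

Let $\Omega=\{0,1\}^\infty$ be the set of *paths*, with the product topology. Let $C(s_t)$ be the set of paths that extend the history $s_t\in\{0,1\}^t$. A *theory* is a Borel probability measure $P$ on $\Omega$. The set $\Delta(\Omega)$ of theories carries the weak\*-topology, and a *paradigm* is a nonempty set $\Lambda\subseteq\Delta(\Omega)$. The *forecast* of $P$ after $s_t$ is $P(C(s_t,1))/P(C(s_t))$, or 0 if the denominator vanishes.

**Definition 1.** *A test is a function $T:\Omega\times\Delta(\Omega)\to\{0,1\}$, Borel in its first argument, where 0 means rejection. It accepts the data-generating process in $\Lambda$ with probability $1-\varepsilon$ if*
$$P\{s: T(s,P)=1\}\ge 1-\varepsilon\quad\text{for all }P\in\Lambda .$$
*It is prequential if $T(s,P)$ depends on $P$ only through the forecasts made along $s$.*

When no paradigm is named, $\Lambda=\Delta(\Omega)$. A *Borel test* is Borel in both arguments jointly. We say that $P$ is rejected on $s_m$ if it is rejected on every path in $C(s_m)$.

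A *random generator of theories* is a Borel probability measure $\zeta$ on $\Delta(\Omega)$. Given a Borel test, its *revelation set* is
$$R_\zeta=\{s\in\Omega:\ \zeta\{P:T(s,P)=0\}=1\}.$$

These notions follow Olszewski and Sandroni (2008a). We add a description of how Bob produces $\zeta$. He rolls a die with a finite set $A$ of $d\ge2$ faces infinitely many times. Let $X=A^\infty$. A *law* is a Borel probability measure $G$ on $X$. We write $G(a\mid x_n)$ for the probability of face $a$ after the first $n$ rolls $x_n\in A^n$.

**Definition 2.** *A plan is a Borel function $F:X\to\Delta(\Omega)$. Under the law $G$, it produces the random generator $G\circ F^{-1}$.*

**Definition 3.** *Let $\gamma\in(0,1)$. A law $G$ is a $\gamma$-perturbation of a law $H$ if the two have the same null cylinders and there are numbers $\gamma_n\le\gamma$, with $\gamma_n\to0$, such that*
$$|G(a\mid x_n)-H(a\mid x_n)|\le\gamma_n H(a\mid x_n)$$
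*for all $n$, all $a$, and all $x_n$ of positive probability.*

One may think of $H$ as the law that Bob ascribes to his die and of $G$ as its actual law. His error is uniformly small and vanishes in the long run.

## 3. A test that defeats imprecise randomization

Alice divides the path into consecutive *stages*. A stage opens with a *signal*, which consists of $L-1$ zeros followed by a one, for some $L\ge1$. The next $L$ periods are *betting periods*, and they complete the stage. Thus the data determine the length of each stage.

Number the betting periods of a stage $t=1,\dots,L$. Let $y_t=1$ if the outcome is 1 and $y_t=-1$ if it is 0. Let $\tau$ be the first betting period for which the theory's forecast is at most $1/2$, with $\tau=\infty$ if there is none. The *score* of the stage is
$$Z=\frac12\sum_{t=1}^{L}y_t\left(\mathbf 1\{\tau=t\}-\frac1L\,\mathbf 1\{\tau>t\}\right).\tag{3.1}$$
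So Alice places a small bet on 0 for as long as the theory favors 1. The first time that it does not, she places one large bet on 1, and then she waits for the next stage. Note that $|Z|\le1$.

Let $Z_j$ be the score of stage $j$, with $Z_j=0$ if that stage is never completed. A theory *raises an alarm* at stage $J$ if that stage is completed and
$$Z_1+\dots+Z_J\ge J^{2/3}.$$
The test $T^*$ rejects a theory if it raises infinitely many alarms. This test is Borel and prequential.

**Proposition 1.** *The test $T^*$ accepts the data-generating process with probability one. For every plan $F$, every law $H$, and every $\gamma\in(0,1)$, there is a $\gamma$-perturbation $G$ of $H$ such that the revelation set of $G\circ F^{-1}$ is the complement of a first-category set.*

The law $G$ depends on Bob's plan, but the same $G$ serves for all paths in the revelation set. If Bob evaluates a plan by its worst case over the things he does not know, then every plan gives him a zero chance of passing.

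Alice can also reject in finite time. Given $\varepsilon>0$, choose $J_\varepsilon$ with $\sum_{J\ge J_\varepsilon}\exp(-J^{1/3}/2)\le\varepsilon$. Let $T^*_\varepsilon$ reject at the first alarm in a stage $J\ge J_\varepsilon$. The proof of proposition 1 shows that $T^*_\varepsilon$ accepts the data-generating process with probability $1-\varepsilon$. It rejects whenever $T^*$ does, so its revelation sets are at least as large.

### 3.1. Comparison with the literature

The manipulability theorems of Foster and Vohra (1998), Lehrer (2001), Sandroni (2003), Vovk and Shafer (2005), Olszewski and Sandroni (2008b), and Shmaya (2008) let Bob randomize with the odds he intends. By the last of these, a fair coin allows him to pass $T^*$ on every path with probability as close to one as he likes.

The nonmanipulable tests of Dekel and Feinberg (2006) and Olszewski and Sandroni (2009) are not prequential. Proposition 1 obtains revelation sets as large as those of the latter paper. Prequential tests have been made effective in other ways: by restricting the paradigm (Al-Najjar et al. (2010)), by limiting Bob's computing power (Fortnow and Vohra (2009)), by keeping the test secret (Olszewski and Sandroni (2009)), and by giving up Borel measurability (Shmaya (2008)). None of these is used here.

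Coins with imperfectly known conditional odds were introduced by Santha and Vazirani (1986), who show that not even one nearly fair bit can be extracted from them. We use an observation of Reingold, Vadhan, and Wigderson (2004), also exploited by Dodis et al. (2004): multiplying a law by a density close to one changes every conditional probability only slightly. Such a density raises the probability of a given event by a small factor. This falls well short of proposition 1, where an event of probability near zero must become certain. Indeed, propositions 3 and 4 below show that Bob can prevent this whenever the horizon is fixed in advance. The main task is to design a test that forces him to expose fresh randomness again and again.

### 3.2. Sketch of the proof of proposition 1

Suppose that the odds of the first $n$ rolls have already been fixed. Choose a stage whose length $L$ is large compared with the number of possible results of these rolls.

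If Bob triggers the large bet too reluctantly, then Alice gains on her small bets when the outcome is 0. If he triggers it too readily, then she gains on the large bet when the outcome is 1. To avoid both losses he must trigger it at a rate of about $1/L$ per period. The first $n$ rolls are too coarse to supply such small probabilities. So, for a suitable sequence of outcomes, the result of the large bet depends substantially on later rolls. A slight change in the odds of those rolls then gives Alice an expected gain.

This gain is bounded below independently of $n$. Hence it can be repeated until the total score overtakes $J^{2/3}$. Doing this after every finite history gives a dense $G_\delta$ set of paths.

## 4. Ways around the test

Proposition 1 relies on Bob's being unable to correct the errors of his die, and on Alice's having unbounded data. We relax these conditions in turn.

### 4.1. Dice that can be corrected

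**Definition 4.** *A die is a nonempty polytope $D\subseteq\Delta(A)$. A law $G$ is admissible if $G(\cdot\mid x_n)\in D$ for every $x_n$ of positive probability. The die is unreliable if, for some nonempty $B\subseteq A$, it contains a nonempty relatively open subset of $\Delta(B)$.*

These sets of laws are the generalized Santha–Vazirani sources of Beigi, Etesami, and Gohari (2017). Sets of the same form describe ambiguous beliefs in Epstein and Schneider (2003). A coin whose probability of heads ranges over a nondegenerate interval is unreliable. Ellsberg's three-color urn, in which red has probability exactly $1/3$, is not.

**Proposition 2.** *Let $D$ be a die.*

*1) If $D$ is unreliable, then for every plan $F$ there is an admissible law $G$ such that the revelation set of $G\circ F^{-1}$ under $T^*$ is the complement of a first-category set.*

*2) Suppose that $D$ is not unreliable. Let $T$ be a Borel prequential test that accepts the data-generating process with probability $1-\varepsilon$, and let $\delta>0$. Then some plan passes $T$ with probability at least $1-\varepsilon-\delta$, on every path and under every admissible law.*

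Part 2 combines Shmaya's theorem with the result of Beigi et al. (2017) that such dice can simulate a fair coin arbitrarily well. Part 1 shows that no other die will do, even if Bob would settle for a very small chance of passing.

**Remark 1.** The speed at which the error vanishes in proposition 1 must depend on the plan. Suppose that $H$ is the law of a fair coin and that Bob knows the sequence $\gamma_n\to0$. He can then use only a subsequence of tosses whose errors sum to at most $\delta$. Their joint law is within $\delta$ of the fair one in total variation.

### 4.2. Bounded data sets

Call a die *positive* if $g(a)>0$ for all $g\in D$ and $a\in A$. For $v\in\mathbb R^A$, let
$$\overline E v=\max_{g\in D}\sum_{a}g(a)v(a).$$

**Definition 5.** *The index of a positive die is the largest $r\ge1$ for which some $\mu\in\Delta(A)$ satisfies*
$$\Big(\sum_a\mu(a)v(a)^r\Big)^{1/r}\le\overline Ev\quad\text{for all }v\in\mathbb R_+^A.\tag{4.1}$$

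Lemma 2 shows that the index exists and is finite.

Given a test and a paradigm $\Lambda$, the *$m$-period risk* of a plan $F$ is the supremum, over $Q\in\Lambda$ and admissible $G$, of
$$\sum_{s_m}Q(C(s_m))\;G\{x: F(x)\text{ is rejected on }s_m\}.$$
These sets are Borel in the results below, since either the plan takes finitely many values or the test is a Borel test of $m$ periods.

**Proposition 3.** *Let $D$ be a positive die with index $r$. There is a constant $C$, depending only on $D$, such that the following hold for all $\varepsilon\in(0,1]$ and $m\ge1$.*

*1) Let $\Lambda$ be a convex, compact paradigm, and let $T$ accept the data-generating process in $\Lambda$ with probability $1-\varepsilon$. Then some plan has $m$-period risk at most $C\varepsilon^{1/r}$.*

*2) If $\Lambda=\Delta(\Omega)$ and $2^m\ge1/\varepsilon$, then there is such a test for which every plan has $m$-period risk at least $(\varepsilon/2)^{1/r}$.*

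The test in part 1 need not be prequential. Up to a constant factor, all the harm that Alice can do with a data set of known size can already be done with about $\log_2(1/\varepsilon)$ observations.

**Example 1.** *If the probability of heads ranges over $[p_0,p_1]\subset(0,1)$, then the index solves*
$$p_1^r+(1-p_0)^r=1.$$
*If all that is known is that each of $d$ faces has probability at least $(1-\gamma)/d$, where $0<\gamma<1$, then*
$$\frac1r=\frac{\ln\left(1-(1-\gamma)/d\right)}{\ln(1-1/d)}.$$

When the error is slight, so is its cost.

**Proposition 4.** *Let the probability of heads range over $[\frac12-\gamma,\frac12+\gamma]$, where $0<\gamma\le0.1$. Then the bound in part 1 of proposition 3 can be replaced by $\varepsilon+10\gamma\sqrt\varepsilon$.*

Propositions 2 and 4 exhibit a discontinuity. Let Alice use $T^*_\varepsilon$. With a fair coin, Bob's risk can be kept near $\varepsilon$ forever. With a nearly fair coin, it can be kept near $\varepsilon$ for any given number of periods, but the risk of every plan tends to one as the data grow.

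The closest antecedents of proposition 3 are the deterministic condensers of Doron et al. (2023) and Goodman, Li, and Zuckerman (2024). They turn imperfect rolls into an output under which rare events remain rare. Their constructions are efficient, and ours is not. To our knowledge, however, they do not identify the exponent, which proposition 3 gives for every positive die. For a symmetric coin, the lower bound is implicit in Santha and Vazirani (1986); see Beigi, Etesami, and Gohari (2017, appendix A).

### 4.3. Intuition of proposition 3

Bob prepares many shortlists of $N\approx1/\varepsilon$ theories each. He samples them from a generator that would delay rejection with a fair coin, in the manner of Althöfer (1994) and Lipton and Young (1994). This sampling serves only to prove that suitable lists exist.

His first rolls select a list, and his later rolls select a theory from it. This division of labor is familiar from the work on condensers. On any history, a typical list contains a bounded number of rejected theories, and no admissible law can steer him toward lists that are much worse.

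It remains to select one of $N$ candidates so that none has a chance above a constant times $N^{-1/r}$. For this purpose Bob runs a tournament. Each candidate starts with a capital of order $N^{-1/r}$, takes bets that are never favorable, and can win only by reaching a capital of 1. The dual of (4.1) supplies bets that preserve the sum of the $r$-th powers of the capitals, up to rounding, whichever face comes up. So somebody is likely to win. A related martingale on candidates is used by Beigi et al. (2017) for dice that admit a fair bet.

## 5. Conclusion

An ignorant expert who wants to manipulate every prequential test needs very accurate knowledge of his own randomizing device. One prequential test, which almost surely accepts the truth, defeats each of his plans under some arbitrarily small perturbation of that device.

Delay requires much less. With a convex, compact paradigm and any positive die, he can postpone rejection for a given number of periods at a risk of order $\varepsilon^{1/r}$, however large that number is.

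## 6. Proofs

Fix a plan $F$. Call $H'$ a *$\theta$-modification of $H$ on $(n,n']$* if the two laws have the same null cylinders, the conditional probabilities of rolls $n+1,\dots,n'$ differ by factors in $[\frac{1-\theta}{1+\theta},\frac{1+\theta}{1-\theta}]$, and those of all other rolls coincide.

**Lemma 1.** *Let $H$ be a law and $\sigma$ a history that ends with a completed stage. Let $\mathcal C$ be a finite Borel partition of $X$, and let $U$ be a union of its cells. Let $n\ge0$, $\theta\in(0,1)$, and $\eta>0$. Then there are an extension of $\sigma$ by one stage, a number $n'>n$, and a $\theta$-modification $H'$ of $H$ on $(n,n']$ such that*
$$\sum_{E\in\mathcal C}|H'(E)-H(E)|\le\eta\qquad\text{and}\qquad\int_U\Big(Z-\frac\theta{24}\Big)dH'\ge-\eta,\tag{6.1}$$
*where $Z(x)$ is the score of $F(x)$ in the new stage.*

**Proof:** If $H(U)=0$, take $H'=H$ and any stage. Otherwise let $\nu=H(\cdot\mid U)$. Refining $\mathcal C$ only strengthens (6.1), so assume that each cell determines the first $n$ rolls. Append to $\sigma$ the signal for $L=288|\mathcal C|$.

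We choose $y_1,\dots,y_L$ by an auxiliary random procedure, whose expectation is denoted by $\mathbb E$. The values $y_1,\dots,y_{t-1}$ determine the Borel subsets $\{\tau=t\}$ and $\{\tau>t\}$ of $X$. Let
$$\pi_t=\nu(\tau=t),\qquad\rho_t=\nu(\tau>t)/L .$$
Call period $t$ *balanced* if $\rho_t/2<\pi_t<2\rho_t$. In a balanced period, let $y_t$ be an independent fair sign. In any other period, let $y_t=1$ if $\pi_t\ge\rho_t$ and $y_t=-1$ otherwise. Define
$$\alpha=\mathbb E\sum_{t\text{ unbalanced}}|\pi_t-\rho_t|,\qquad\beta=\mathbb E\sum_{t\text{ balanced}}\pi_t .$$
Every term in these sums is at least $(\pi_t+\rho_t)/3$. Also,
$$\sum_t(\pi_t+\rho_t)\ge\nu(\tau\le L)+\nu(\tau>L)=1.$$
Hence $\alpha+\beta\ge1/3$. By (3.1),
$$\mathbb E\int Z\,d\nu=\frac12\,\mathbb E\sum_ty_t(\pi_t-\rho_t)=\frac\alpha2.\tag{6.2}$$

Let $w=\sum_{t\text{ balanced}}y_t\mathbf 1\{\tau=t\}$, so that $|w|\le1$. On $\{\tau=t\}$ we have $2Z=y_t-L^{-1}\sum_{i<t}y_i$. In a balanced period, $y_t$ has mean zero given the earlier signs. Therefore
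$$\mathbb E\int wZ\,d\nu=\frac\beta2.\tag{6.3}$$

For a cell $E$, the integral $\int_Ew\,d\nu=\sum_{t\text{ balanced}}y_t\,\nu(E\cap\{\tau=t\})$ is a sum of martingale differences. Since $\pi_t<2/L$ in balanced periods,
$$\mathbb E\Big(\int_Ew\,d\nu\Big)^2=\mathbb E\sum_{t\text{ balanced}}\nu(E\cap\{\tau=t\})^2\le\frac2L\,\nu(E).$$
Let $\bar w$ be the conditional expectation of $w$ given $\mathcal C$ under $\nu$, set to zero on null cells. By the Cauchy–Schwarz inequality,
$$\mathbb E\int|\bar w|\,d\nu\le\sum_{E\in\mathcal C}\sqrt{2\nu(E)/L}\le\sqrt{2|\mathcal C|/L}=\frac1{12}.\tag{6.4}$$

Let $u=\mathbf 1_U(w-\bar w)/2$. Then $|u|\le1$, and $\int_Eu\,dH=0$ for every cell $E$. By (6.2)–(6.4) and $|Z|\le1$,
$$\mathbb E\int Z(1+\theta u)\,d\nu\ge\frac\alpha2+\frac\theta2\Big(\frac\beta2-\frac1{12}\Big)\ge\frac\theta4(\alpha+\beta)-\frac\theta{24}\ge\frac\theta{24}.$$
Fix $y_1,\dots,y_L$ for which the integral is at least $\theta/24$. This completes the stage, and
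$$\int_U\Big(Z-\frac\theta{24}\Big)(1+\theta u)\,dH\ge0 .$$

Let $u_i$ be the conditional expectation of $u$ under $H$ given the first $i$ rolls. By martingale convergence, there is $n'>n$ with $\int|u-u_{n'}|\,dH\le\eta/2$. Let $H'$ have density $1+\theta u_{n'}$ with respect to $H$. Both inequalities in (6.1) follow, because $|Z-\theta/24|\le2$.

Finally, the conditional probabilities of a roll $i\le n'$ are multiplied by $(1+\theta u_i)/(1+\theta u_{i-1})$, and those of later rolls are unchanged. Since $|u_i|\le1$, and $u_i=0$ for $i\le n$, the law $H'$ is a $\theta$-modification on $(n,n']$. ■

**Proof of proposition 1:** Let $P$ generate the data. In a betting period with forecast $f$, the conditional mean of $y_t$ is $2f-1$. This is nonpositive if $\tau=t$ and positive if $\tau>t$. So every term of (3.1) has nonpositive conditional mean, and so does each $Z_j$ given the earlier stages. By the Azuma–Hoeffding inequality, an alarm at stage $J$ has probability at most $\exp(-J^{1/3}/2)$. The Borel–Cantelli lemma gives the first assertion.

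For the second assertion, let $\sigma^1,\sigma^2,\dots$ list every finite history infinitely often. Put $G_0=H$ and $n_0=0$. In round $k\ge1$ we construct a law $G_k$, a number $n_k>n_{k-1}$, an extension $\hat\sigma^k$ of $\sigma^k$, and a closed set $K_k\subseteq X$.

Extend $\sigma^k$ so that it ends with a completed stage $I\ge k$. Let $\theta=\gamma/(4k)$. Choose $J>I$ so large that
$$\frac{24\,(J^{2/3}+I+2)}{\theta\,(J-I)}<2^{-k},\tag{6.5}$$
and let $\eta=2^{-k}/(2J^2)$.

Starting from $G_{k-1}$ and $n_{k-1}$, apply lemma 1 successively to construct stages $j=I+1,\dots,J$. Each application starts from the law and the number $n'$ delivered by the previous one. At stage $j$, use the partition generated by $K_1,\dots,K_{k-1}$ and by the scores $Z_1,\dots,Z_{j-1}$ of $F(x)$ along the history constructed so far. It is finite, because along a fixed history each score takes finitely many values. For $U$, use
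$$U_j=\{x: F(x)\text{ raises no alarm at stages }I+1,\dots,j-1\}.$$
Let $G_k$, $n_k$, and $\hat\sigma^k$ be the final law, number, and history.

The function $(Z_j-\theta/24)\mathbf 1_{U_j}$ is bounded by 2 in absolute value, and it is constant on the cells of all later partitions in this round. By (6.1), its integral under $G_k$ is at least $-2J\eta$. The sets $U_j$ decrease, so summing over $j$ gives
$$\frac\theta{24}(J-I)\,G_k(U_{J+1})\le1+\int\sum_{j=I+1}^JZ_j\mathbf 1_{U_j}\,dG_k .$$
The integrand is the sum of the scores from stage $I+1$ up to the first subsequent alarm, or up to stage $J$ if there is none. Since every score lies in $[-1,1]$, it is at most $J^{2/3}+I+1$. By (6.5), $G_k(U_{J+1})<2^{-k}$.

Choose a closed set $K_k\subseteq X\setminus U_{J+1}$ with $G_k(K_k)>1-2^{-k}$. For every $x\in K_k$, the theory $F(x)$ raises an alarm along $\hat\sigma^k$ at a stage later than $k$. This completes round $k$.

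All laws $G_l$ with $l\ge k$ agree on the first $n_k$ rolls. Hence $G_l$ converges in the weak\*-topology to a law $G$. The conditional probabilities of each roll are modified at most once. If this happens in round $k$, their relative change is at most $2\theta/(1-\theta)\le\gamma/k$. So $G$ is a $\gamma$-perturbation of $H$.

By (6.1), round $l>k$ changes the probability of $K_k$ by at most $2^{-l}$. Since $K_k$ is closed,
$$G(K_k)\ge\limsup_lG_l(K_k)\ge1-2^{1-k}.$$
Thus $G$-almost every $x$ lies in all but finitely many of the sets $K_k$. For such an $x$, the theory $F(x)$ raises infinitely many alarms on every path in
$$\bigcap_{l\ge1}\ \bigcup_{k\ge l}C(\hat\sigma^k).$$
Each of these unions is open and dense, so the complement of their intersection is a first-category set. ■

The proof of proposition 2 uses two known results.

**Theorem 1 from Beigi et al. (2017).** Let $D_0\subseteq\Delta(A)$ be finite. Suppose that for every nonempty $D'\subseteq D_0$ there is a nonzero function, defined on the union of the supports of the members of $D'$, that has mean zero under all of them. Then for every $\delta>0$ there are $n$ and an event in $A^n$ whose probability is within $\delta$ of $1/2$, however the odds of the successive rolls are chosen from $D_0$ as a function of earlier rolls.

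**Theorem from Shmaya (2008).** Suppose that a Borel prequential test accepts the data-generating process with probability $1-\varepsilon$. Then for every $\delta>0$, some random generator passes it on every path with probability at least $1-\varepsilon-\delta$.

Shmaya's theories also specify forecasts after null histories. This makes no difference, since the test may first be made to reject every theory that gave probability zero to an observed outcome.

**Proof of proposition 2:** Suppose that $D$ is unreliable. Choose $\mu$ with support $B$ in the relatively open set of definition 4. For small $\gamma$, every $\gamma$-perturbation of the product law $\mu^\infty$ is admissible. Part 1 now follows from proposition 1.

Suppose that $D$ is not unreliable, and let $D_0$ be its set of vertices. Take a nonempty $D'\subseteq D_0$, and let $B$ be the union of the supports of its members. The convex hull of $D'$ has empty interior in $\Delta(B)$, so $D'$ does not span $\mathbb R^B$. Hence some nonzero vector in $\mathbb R^B$ is orthogonal to all of $D'$, and the first quoted theorem applies. By backward induction, its conclusion holds for all admissible laws.

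Apply it to consecutive blocks of rolls, with errors that sum to $\delta/2$. Conditioning an admissible law on earlier blocks leaves it admissible. So, under every admissible law, the resulting infinite sequence of bits is within $\delta/2$ of a fair sequence in total variation. Every Borel probability measure on $\Delta(\Omega)$ is the image of a fair sequence under a Borel map. Compose the extraction with such a map for the generator in Shmaya's theorem, taken with $\delta/2$ in place of $\delta$. ■

From now on $D$ is positive. Let
$$g_0=\min_{g\in D,\,a\in A}g(a)>0,\qquad\kappa=\max\Big\{\frac12,\ \max_{g\in D,\,a\in A}g(a)\Big\}<1,$$
and let $V=\{v\in\mathbb R^A_+:\overline Ev=1,\ \min_av(a)=0\}$. The set $V$ is compact, and its members are bounded by $1/g_0$.

**Lemma 2.** *The index $r$ exists and is finite. Moreover, there are finitely many $v_j\in V$, and weights $w_j\ge0$ summing to one, such that*
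$$\sum_jw_jv_j(a)^r\ge1\quad\text{for every }a\in A.\tag{6.6}$$

**Proof:** Every $v\ge0$ can be written as $c\mathbf 1+tv'$ with $c,t\ge0$ and $v'\in V$, and then $\overline Ev=c+t$. By Minkowski's inequality, (4.1) need only be checked on $V$. So it can be satisfied with exponent $q\ge1$ if and only if
$$\Phi(q):=\min_{\mu\in\Delta(A)}\max_{v\in V}\sum_a\mu(a)v(a)^q\le1 .$$
The function $\Phi$ is continuous. Taking $\mu\in D$ shows that $\Phi(1)\le1$. Taking for $v$ a multiple of the indicator of the likeliest face under $\mu$ shows that $\Phi(q)\ge\kappa^{-q}/d$. Hence there is a largest $r$ with $\Phi(r)\le1$, and $\Phi(r)=1$.

By the minimax theorem, the convex hull of the vectors $(v(a)^r)_{a\in A}$, $v\in V$, contains a point whose coordinates are all at least 1. ■

**Lemma 3.** *There is a constant $C_1$, depending only on $D$, such that for every $N$ some Borel map $W:X\to\{1,\dots,N\}$ satisfies $G(W=i)\le C_1N^{-1/r}$ for all $i$ and all admissible $G$.*

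**Proof:** Let $M\ge1$ be a constant to be chosen below, and put $C_1=2M^{1/r}$. The claim is trivial if $N\le M$.

Otherwise, give each of $N$ candidates the capital $z=(M/N)^{1/r}$. Write $z_i$ for the current capital of candidate $i$, which is set to zero if he is removed. Call $\sum_iz_i^r$ the *mass*. Initially it equals $M$.

Choose $l_0\ge0$ with $2^{-l_0-1}\le z<2^{-l_0}$. The tournament has phases $l=l_0,l_0-1,\dots,0$. At the start of phase $l$, every remaining candidate will have capital at least $2^{-l-1}$.

Begin the phase by removing candidates, one at a time, for as long as this leaves a mass of at least $M$. At most $N_l=M2^{(l+1)r}+1$ candidates remain. Call a remaining candidate *active* if his capital is below $2^{-l}$. While active candidates exist, assign to each of them one of the vectors $v_j$, roll the die, and multiply his capital by $v_j(a)$, where $a$ is the face rolled. Remove the candidates whose capital becomes zero.

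The assignment is made as follows. Consider the nonnegative matrices $(w_{ij})$, with one row for each active candidate, such that
$$\sum_jw_{ij}=1\ \text{ for all }i,\qquad\sum_{i,j}z_i^rw_{ij}v_j(a)^r\ge\sum_iz_i^r\ \text{ for all }a,$$
where $i$ runs over active candidates. By (6.6), these matrices form a nonempty polytope. At a vertex, the number of positive entries exceeds the number of rows by at most $d$. So all but at most $d$ rows have a single positive entry. Follow these rows, and assign the other candidates arbitrarily. Whichever face is rolled, the mass falls by at most $d\,g_0^{-r}2^{-lr}$.

Fix an admissible $G$. Each $v_j$ vanishes on some face, so each roll removes any given active candidate with conditional probability at least $g_0$. Phase $l$ therefore lasts more than $k$ rolls with probability at most $N_l(1-g_0)^k$, and its expected length is at most $(2+\ln N_l)/g_0$. The expected sum of all decreases in mass caused by rolls is thus at most
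$$\sum_{l\ge0}d\,g_0^{-r-1}2^{-lr}(2+\ln N_l)\le c\,(1+\ln M),$$
where $c$ depends only on $D$. Choose $M$ with $c(1+\ln M)\le M/2$.

The removals at the start of a phase do not lower the minimum of the mass and $M$. So if nobody survives phase 0, the decreases caused by rolls sum to at least $M$. By Markov's inequality, this has probability at most $1/2$. In that case, restart the tournament with the subsequent rolls. Otherwise, let $W$ be the first surviving candidate. His capital is at least 1.

Since $\overline Ev_j=1$, each capital is a nonnegative supermartingale under $G$. So candidate $i$ wins a given attempt with conditional probability at most $z$. The expected number of attempts is at most 2, and hence $G(W=i)\le2z$. On the event that the procedure never stops, which is null for every admissible law, put $W=1$. ■

For $Y:A^n\to\mathbb R$, define $\overline E_0Y=Y$ and $\overline E_nY=\overline E\big(a\mapsto\overline E_{n-1}Y(a,\cdot)\big)$. By backward induction, $\overline E_nY$ is the maximum of $\int Y\,dG$ over admissible laws.

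**Lemma 4.** *Let the values $Y(x_n)$, $x_n\in A^n$, be independent binomial variables with parameters $N$ and $p$. Let $C_2=1+2\kappa\ln d/(1-\kappa)$. Then*
$$\Pr\big(\overline E_nY>2Np+C_2\big)\le\exp(-\kappa^{-n}).$$

**Proof:** For such an array indexed by $A^l$, and for $\lambda>0$, let
$$\psi_l(\lambda)=\lambda^{-1}\ln\mathbb E\exp(\lambda\overline E_lY).$$
This function is nondecreasing in $\lambda$. By considering the two largest coordinates of $v$, we see that
$$\overline Ev\le\max_{a\ne b}\,[\kappa v(a)+(1-\kappa)v(b)].$$
Bound the exponential of this maximum by the sum of the exponentials, and use independence. Since $1-\kappa\le\kappa$, we obtain
$$\psi_{l+1}(\lambda)\le\frac{2\ln d}\lambda+\kappa\psi_l(\kappa\lambda)+(1-\kappa)\psi_l((1-\kappa)\lambda)\le\frac{2\ln d}\lambda+\psi_l(\kappa\lambda).$$
Also $\psi_0(1)=N\ln(1+(e-1)p)\le2Np$. Iterating gives $\psi_n(\kappa^{-n})\le2Np+C_2-1$. Now apply Markov's inequality to $\exp(\kappa^{-n}\overline E_nY)$. ■

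**Proof of proposition 3:** We first recall the minimax argument behind the delay theorem of Olszewski and Sandroni (2008a). As $P$ ranges over $\Lambda$, only finitely many sets of rejected $m$-period histories occur. Choose one theory in $\Lambda$ for each such set. For every $Q\in\Lambda$, one of these sets, namely that of $Q$ itself, has $Q$-probability at most $\varepsilon$. The $m$-period marginals of $\Lambda$ form a convex, compact set. So there is a lottery $\zeta$ on the chosen theories such that
$$\sum_{s_m}Q(C(s_m))\,p(s_m)\le\varepsilon\quad\text{for all }Q\in\Lambda,\tag{6.7}$$
where $p(s_m)$ is the $\zeta$-probability of rejection on $s_m$.

Let $N=\lceil1/\varepsilon\rceil$, and choose $n$ with $\kappa^{-n}\ge m$. Draw theories $P_{x_n,i}$, for $x_n\in A^n$ and $i\le N$, independently from $\zeta$. Let $Y_{s_m}(x_n)$ be the number of indices $i$ for which $P_{x_n,i}$ is rejected on $s_m$. By lemma 4, and since $2^me^{-m}<1$, some realization of the draws satisfies
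$$\overline E_nY_{s_m}\le2Np(s_m)+C_2\quad\text{for all }s_m .$$

Fix this realization. The plan announces $P_{x_n,W}$, where $x_n$ consists of the first $n$ rolls and $W$ is the map of lemma 3 applied to the remaining rolls. Given $x_n$, the law of the remaining rolls is admissible. Hence the probability of rejection on $s_m$ is at most
$$C_1N^{-1/r}\big(2Np(s_m)+C_2\big).$$
By (6.7) and $1\le N\varepsilon\le2$, the risk is at most $C_1(4+C_2)\varepsilon^{1/r}$. This proves part 1.

For part 2, reject each theory on its $\lfloor\varepsilon2^m\rfloor$ least likely histories of length $m$, breaking ties lexicographically. This Borel test accepts the data-generating process with probability $1-\varepsilon$.

Let $\mu$ satisfy (4.1), and let $F$ be any plan. By averaging over histories, there is an $s_m$ on which $F(x)$ is rejected with $\mu^\infty$-probability at least $\lfloor\varepsilon2^m\rfloor2^{-m}>\varepsilon/2$. Choose a closed set $K$ of such $x$ with $\mu^\infty(K)\ge\varepsilon/2$. Let $K^n$ be the union of the cylinders of length $n$ that meet $K$.

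Induction on $n$ in (4.1) gives $\overline E_nY\ge(\int Y^rd\mu^n)^{1/r}$ for all $Y\ge0$. So there are admissible laws $G^n$ with $G^n(K^n)\ge(\varepsilon/2)^{1/r}$. The admissible laws form a weak\*-compact set, and the sets $K^n$ are clopen and decrease to $K$. Hence any limit point $G$ of this sequence is admissible and satisfies $G(K)\ge(\varepsilon/2)^{1/r}$. ■

**Proof of example 1:** For the coin, $V$ consists of $(1/p_1,0)$ and $(0,1/(1-p_0))$. Therefore $\Phi(q)=1/(p_1^q+(1-p_0)^q)$.

For the second die, $\overline Ev=(1-\gamma)d^{-1}\sum_av(a)+\gamma\max_av(a)$. The set of $\mu$ that satisfy (4.1) is convex and invariant under permutations, so $\mu$ may be taken uniform. For $v\ge0$ we have $\overline Ev=\int_0^\infty\overline E\,\mathbf 1\{v>t\}\,dt$. By Minkowski's inequality, it is therefore enough to check (4.1) on indicators. The condition becomes
$$(1-\gamma)t+\gamma-t^{1/r}\ge0\quad\text{for }t=1/d,\dots,(d-1)/d .$$
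The left side is convex in $t$ and vanishes at $t=1$. So the inequality at $t=1-1/d$ implies the others, and equality there gives the formula. ■

**Proof of proposition 4:** Take $\zeta$ as in (6.7), and draw one theory from it, independently, for each $x_n\in A^n$. Fix $s_m$, write $p=p(s_m)$, and let $Y(x_n)$ indicate that the theory drawn for $x_n$ is rejected on $s_m$.

Let $\xi_l$ denote $\overline E_lY$ for such an array of depth $l$. Then $\xi_{l+1}$ is distributed as
$$\tfrac12(\xi_l+\xi_l')+\gamma|\xi_l-\xi_l'|,$$
where $\xi_l'$ is an independent copy of $\xi_l$. This expression is $0.6$-Lipschitz in each argument. By the Efron–Stein inequality, $\operatorname{Var}\xi_{l+1}\le0.72\operatorname{Var}\xi_l$, and so $\operatorname{Var}\xi_l\le0.72^l\,p$. It follows that
$$\mathbb E\,\xi_n\le p+\gamma\sum_{l\ge0}\sqrt{2\cdot0.72^l\,p}\le p+9.4\gamma\sqrt p .$$

For large $n$, Chebyshev's inequality and a union bound give one realization of the draws such that, on every $s_m$,
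$$\overline E_nY\le p(s_m)+9.4\gamma\sqrt{p(s_m)}+0.6\gamma\sqrt\varepsilon .$$
The plan announces the theory attached to the first $n$ tosses. The bound on its risk follows from (6.7) and Jensen's inequality. ■
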